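\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Entropy of random walks with shrinking steps near the dyadic point:\\
uniform maximum, typical scaling law, and jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The endpoint of an unbiased random walk with steps $\pm\lambda^{-k}$ follows a Bernoulli convolution. Feigel and Morozov showed that its Shannon entropy, coarse-grained after a fixed number $l\ge6$ of steps, has a local maximum at $\lambda=2$. We extend this result to a neighborhood of $\lambda=2$ that does not depend on the resolution. For every $l\ge6$, including $l=\infty$, the dyadic point is the unique maximum on $\lambda>\lambda_*\approx1.9751$, and no smaller $\lambda_*$ works for all these $l$. As $\lambda\to2^-$ outside a set of stretched-exponentially small measure, the entropy approaches an explicit function of $l\ln(2/\lambda)$, uniformly in $l$. This function comes from the Yule branching process, and it is an asymptotic upper bound without any exceptional set. Along the same typical parameters, the values of the exact density become exponentially distributed, and the differential entropy tends to $\ln2-1+\gamma$, where $\gamma$ is Euler's constant. It therefore jumps by $1-\gamma$ at the dyadic point. We also find the sharp lower envelope of the scaled entropy, and show that the interval on which the entropy rises monotonically to its maximum has width of order $l\,2^{-l}$.
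\end{abstract}

\maketitle

\section{Introduction}

The influence of an entropy maximum on a physical system depends on its height, on the range of parameters that it dominates, and on the region in which the entropy gradient points toward it. For fractal distributions, each of these may change with the resolution at which the system is observed. A maximum found at every finite resolution need not survive when the resolution is removed.

Random walks with geometrically shrinking steps~\cite{KR} are among the simplest systems in which these questions arise. They describe linear autoregressive processes, such as those used to model cell size~\cite{Amir}. With binary noise and contraction ratio $1/\lambda$, the stationary state is uniform at $\lambda=2$. It has gaps for $\lambda>2$ and overlapping pieces for $\lambda<2$.

Feigel and Morozov~\cite{FM} recently computed the one-sided derivatives at $\lambda=2$ of the entropy $S(\lambda,l)$ of this distribution, resolved to $l$ steps. They deduced that $\lambda=2$ is a local maximum for each $l\ge6$. For $\lambda<2$, their calculation assumes that at most two pieces overlap at a point, which restricts it to $2-\lambda=O(2^{-l})$. Beyond this range, their numerical results for $l\le25$ suggested a universal curve in the variable $(2-\lambda)l$ and a basin of attraction of width $\sim1/l$.

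Here, we treat overlaps of all multiplicities. We find the largest window on which the dyadic maximum dominates simultaneously for all $6\le l\le\infty$. We then identify the scaling curve. It is the true limit of $S(2-t/l,l)$ for almost every $t>0$, while for a dense set of $t$ the limit does not exist. Our estimates are uniform in $l$, so they also give the size of the entropy jump of the exact distribution. Finally, we show that the basin of attraction, understood as the interval of monotonic ascent, is exponentially narrow on the side $\lambda<2$.

\section{Preliminaries}

Let $c_1,c_2,\dots$ be independent fair signs and let $\lambda>1$. Following Ref.~\cite{FM}, we write $P(x;\lambda,l)$ for the density of $\sum_{k=1}^lc_k\lambda^{-k}$ plus an independent uniform variable on $[-a_l,a_l]$, where $a_l=\lambda^{-l}/(\lambda-1)$. The coarse-grained entropy is
\begin{equation}
S(\lambda,l)=-\int P(x;\lambda,l)\ln P(x;\lambda,l)\,dx .
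\end{equation}
We define $S(\lambda,\infty)$ as the differential entropy of the infinite sum, and set it to $-\infty$ if that sum has no density. Then $S(2,l)=\ln2$ for every $l$. Feigel and Morozov obtained
\begin{equation}
\left.\frac{\partial S}{\partial\lambda}\right|_{2^-}=l\left(\ln2-\tfrac12\right)-1,
\qquad
S(\lambda,l)=\ln\frac{2}{\lambda-1}-l\ln\frac\lambda2\quad(\lambda\ge2).
\label{eq:FM}
\end{equation}

Most earlier work on $1<\lambda<2$ concerns the existence of a density. Erd\H{o}s proved singularity at Pisot numbers~\cite{Erdos}, and Solomyak proved that a square-integrable density exists for almost every $\lambda$~\cite{Solomyak,PS}. The singular parameters have Hausdorff dimension zero~\cite{Shmerkin}. Recent preprints give non-Pisot singular examples and arithmetic criteria for absolute continuity~\cite{OpenAI,CFMZ}, as well as higher integrability of the density~\cite{CFMZ,KK}. These results bear on whether $S(\lambda,\infty)$ is finite, rather than on its value.

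Close to $\lambda=2$, the dimension of the measure was computed at the multinacci numbers by Grabner, Kirschenhofer, and Tichy~\cite{GKT}, and was bounded for general parameters in Refs.~\cite{FF,KPV}. Bandt observed numerically that the distributions become very irregular in this regime~\cite{Bandt}. To our knowledge, the limiting value distribution of the density and the limiting entropy have not been determined before.

Up to normalization, $P(x;\lambda,l)$ counts prefixes of expansions in base $\lambda$, as used by Kempton~\cite{Kempton}. These prefixes form a branching tree~\cite{FS}. We compare this tree with the Yule process, in which each particle splits in two at unit rate~\cite{AN}. Started from one particle, its population $Y_\tau$ at time $\tau$ is geometric on $\{1,2,\dots\}$ with mean $e^\tau$. We put $W_\tau=e^{-\tau}Y_\tau$, let $W_\infty$ be exponential with mean one, and define $\Phi(\tau)=\E[W_\tau\ln W_\tau]$. Explicitly,
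\begin{equation}
\Phi(\tau)=e^{-2\tau}\sum_{n\ge2}n\ln n\,(1-e^{-\tau})^{n-1}-\tau,
\qquad \Phi(\infty)=1-\gamma .
\label{eq:Phi}
\end{equation}
The master equation of the Yule process gives $\Phi'(\tau)=e^{-\tau}\E[Y_\tau(Y_\tau+1)\ln(1+1/Y_\tau)]-1$. Since $(n+1)\ln(1+1/n)$ decreases strictly from $2\ln2$ to $1$, we have $0<\Phi'(\tau)<2\ln2-1$ for $\tau>0$.

We also need $\E W_\tau^2=2-e^{-\tau}$. The coupling $Y_\tau=\lceil-W_\infty/\ln(1-e^{-\tau})\rceil$ satisfies $(1-e^{-\tau})W_\infty\le W_\tau\le W_\infty+e^{-\tau}$, and hence
\begin{equation}
\E|W_\tau-W_\infty|\le2e^{-\tau},\qquad \E(W_\tau-s)_+\le e^{1-s}.
\label{eq:Wfacts}
\end{equation}

\section{Methods}

\subsection{Coarse-grained density and overlap multiplicity}

Throughout this section and the Appendices,
\begin{equation}
0<\epsilon=2-\lambda\le\tfrac1{40},\qquad \delta=\epsilon/\lambda,\qquad
m_n=(2/\lambda)^n=(1+\delta)^n,\qquad \tau=l\ln(2/\lambda).
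\end{equation}
The letter $C$ and the constants in $O(\cdot)$ are absolute, and $|A|$ is the Lebesgue measure of a set $A$.

We map the support to $[0,1]$ by $y=[1+(\lambda-1)x]/2$. A path of $n$ steps is a word $w\in\{0,1\}^n$. Its kernel occupies the patch
\begin{equation}
I_w=[y_w,\,y_w+\lambda^{-n}],\qquad y_w=(\lambda-1)\sum_{k=1}^nw_k\lambda^{-k},
\end{equation}
which $T_w(y)=\lambda^n(y-y_w)$ maps onto $[0,1]$. The overlap multiplicity is $N_n=\sum_{|w|=n}\one_{I_w}$, and it is symmetric under $y\mapsto1-y$. The rescaled density is $f_n=N_n/m_n$, with distribution $\mu_n$. We write $\mu_\infty$ for the rescaled law of the infinite walk, and $f_\infty$ for its density when it exists. Then
\begin{equation}
S(\lambda,l)=\ln2-\ln(1-\epsilon)-D_l,\qquad D_l=\int_0^1f_l\ln f_l\,dy,
\label{eq:SD}
\end{equation}
with $D_\infty=\infty$ if there is no density.

The two children of $I_w$ cover it. They meet in the central interval $O_w=I_{w0}\cap I_{w1}$, of length $\delta|I_w|$. Therefore
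\begin{equation}
N_{n+1}=N_n+B_n,\qquad B_n=\sum_{|w|=n}\one_{O_w}.
\label{eq:branch}
\end{equation}
In particular, $N_n\ge1$ on $[0,1]$ and $N_n$ is nondecreasing in $n$. Splitting off the first $j$ steps gives
\begin{equation}
N_{j+n}=\sum_{|w|=j}N_n\circ T_w,\qquad
\mu_l(A)=2^{-j}\sum_{|w|=j}\mu_{l-j}(T_wA)\quad(j\le l\le\infty).
\label{eq:selfsim}
\end{equation}
The first identity also holds with $B$ in place of $N$.

Let $p$ be the largest integer with $(\lambda-1)\lambda^{1-p}>\epsilon$. Then
\begin{equation}
p\ge6,\qquad \lambda^{-p}\le\frac{\epsilon}{1-\epsilon},\qquad
p=\log_2(1/\epsilon)+O(1),\qquad m_p=1+O(\epsilon p).
\label{eq:p}
\end{equation}

\medskip\noindent\textbf{Lemma 1 (spacing of branchings).}
\emph{For $j\le p-1$, the only patch of level $j$ that meets $[0,\epsilon]$ is $I_{0^j}$. Moreover, $N_n\le2^{\lceil n/p\rceil}$ for all $n$.}

\smallskip\noindent\emph{Proof.}
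Any other word of length $j$ has $y_w\ge(\lambda-1)\lambda^{1-p}>\epsilon$. By symmetry, $N_j=1$ on both $[0,\epsilon]$ and $[1-\epsilon,1]$. If $y\in O_w$, then $T_{w1}y$ and $T_{w0}y$ lie in these two intervals. Thus each child of $w$ has exactly one descendant containing $y$ at each of the next $p-1$ levels. It follows that $N_p\le2$, and Eq.~\eqref{eq:selfsim} gives the general bound. \hfill$\square$

\medskip\noindent\textbf{Lemma 2 (near-uniformity).}
\emph{For $0\le n\le\infty$, a variable with law $\mu_n$ can be coupled to a uniform variable on $[0,1]$ so that they differ by at most $\delta$. For every interval $J\subset[0,1]$,}
\begin{equation}
\bigl|\mu_n(J)-|J|\bigr|\le2\delta,\qquad
\int_JB_p\,dy=\delta m_p\bigl(|J|+O(\epsilon)\bigr).
\label{eq:unif}
\end{equation}

\noindent\emph{Proof.}
As in Ref.~\cite{FF}, we use the same digits at two parameters. Let $w$ be a random word of length $n$, and let $U$ be an independent uniform variable on $[0,1]$. Then $y_w+\lambda^{-n}U$ has law $\mu_n$, and the same expression at $\lambda=2$ is uniform. Their difference is
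\[
\sum_{k\le n}(d_{k-1}-d_k)w_k+d_nU,\qquad d_k=\lambda^{-k}-2^{-k},
\]
where the last term is absent for $n=\infty$. The coefficients sum to zero. Since $d_k$ is unimodal, the negative ones have total magnitude at most $\max_kd_k\le\delta\max_kk\lambda^{-k}\le\delta$. This proves the coupling and the first estimate.

Replacing $U$ by a uniform variable on $I_0\cap I_1$ produces the density $B_n/(\delta m_n)$ and moves the point by at most $\lambda^{-n}$. Taking $n=p$ gives the second estimate. \hfill$\square$

\subsection{Overlap-counting bounds on the entropy}
\label{sec:bounds}

\textbf{Few overlaps.}
Every integer $N\ge1$ satisfies $N\ln N\ge2(N-1)\ln2$, with equality for $N=1,2$. Hence, for finite $l$,
\begin{equation}
D_l\ge g(\tau),\qquad g(\tau)=2(1-e^{-\tau})\ln2-\tau .
\label{eq:g}
\end{equation}
By Lemma 1, equality holds for $l\le p$. The equality case is the double-overlap formula of Ref.~\cite{FM}.

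\textbf{Many overlaps.}
Suppose that $\frac12\le\tau\le\infty$. Since $\delta<0.0127$, there is $j<l$ with $1.40\le m_j\le1.42$. The set $A=\{N_j=1\}$ has $|A|\ge2-m_j$. All patches of level $j$ have equal length, so each $A\cap I_w$ is an interval, possibly empty. Equations~\eqref{eq:selfsim} and \eqref{eq:unif} give $\mu_l(A)\le|A|/m_j+2\delta$. Thus
\[
|A|-\mu_l(A)\ge(2-m_j)(1-1/m_j)-2\delta\ge0.58\cdot\tfrac27-0.0254>0.14 .
\]
Pinsker's inequality, $D_l\ge2(|A|-\mu_l(A))^2$, now yields
\begin{equation}
D_l>0.039\qquad(\tfrac12\le\tau\le\infty).
\label{eq:pinsker}
\end{equation}

\textbf{Entropy loss per step.}
The next calculation is a finite-resolution version of the conditional entropy method of Ref.~\cite{FF}. Let
\[
\psi(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v .
\]
This function is homogeneous of degree one and increasing in each argument. It satisfies $\psi(u,v)\le(u+v)\ln2$, with equality for $u=v$. The two terms of $f_{n+1}=\frac\lambda2(f_n\circ T_0+f_n\circ T_1)$ overlap only on $I_0\cap I_1$. Substituting $z=T_1y$ there and using symmetry, we find $D_{n+1}=D_n+\ln(\lambda/2)+\Gamma_n$. Hence
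\begin{equation}
D_l=\sum_{n=0}^{l-1}\Gamma_n-\tau,\qquad
\Gamma_n=\frac12\int_0^\epsilon\psi\bigl(f_n(z),f_n(\epsilon-z)\bigr)\,dz .
\label{eq:Gamma}
\end{equation}
In particular, $\Gamma_n\le\mu_n([0,\epsilon])\ln2$.

For $n<p$, Lemma 1 gives $\mu_n([0,\epsilon])=\epsilon/m_n$. For $n\ge p$, Lemma 1 and the coupling of Lemma 2 give
\[
\mu_n([0,\epsilon])=2^{1-p}\mu_{n-p+1}([0,\lambda^{p-1}\epsilon])
\le\frac{\epsilon+\lambda^{1-p}\delta}{m_{p-1}}\le\epsilon\,\frac{1+3\delta}{1+5\delta}.
\]
So $\Gamma_n\le\epsilon\ln2$ for all $n$. Since $l\epsilon\le2\tau$,
\begin{equation}
D_l\le(2\ln2-1)\tau .
\label{eq:linear}
\end{equation}

This bound is nearly attained at the multinacci numbers $\lambda_k=2-\epsilon_k$, defined for $k\ge6$ as the solutions of $\epsilon=\lambda^{-k}$ near $\lambda=2$. At these parameters $p=k$ and $[0,\epsilon]=I_{0^k}$. For $n\ge k$ we have $f_n(z)\ge m_k^{-1}f_{n-k}(\lambda^kz)$, and the right-hand side is symmetric under $z\mapsto\epsilon-z$. Therefore $\Gamma_n\ge(\epsilon/m_k)\ln2$. The same bound holds for $n<k$, where $\Gamma_n=(\epsilon/m_n)\ln2$. We conclude that
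\begin{equation}
D_l=\bigl[2\ln2-1+O(k\epsilon_k)\bigr]\tau\qquad(\lambda=\lambda_k).
\label{eq:multinacci}
\end{equation}

\subsection{Comparison with the Yule process}

Equation~\eqref{eq:branch} suggests that each patch containing a random point splits with probability about $\delta$ per step. Different patches need not split independently. We show that, up to a small error, this dependence can only make the density more variable than $W_\tau$, in the sense of the convex order~\cite{SS}. Whenever $f_l$ exists, define
\begin{equation}
H(s)=\E\min(W_\tau,s)-\int_0^1\min(f_l,s)\,dy=\int_0^1(f_l-s)_+\,dy-\E(W_\tau-s)_+ .
\label{eq:H}
\end{equation}
The two expressions agree because both means equal one.

\medskip\noindent\textbf{Lemma 3 (comparison).}
\emph{Let $\zeta=\sqrt{\epsilon p}$. Then $H(s)\ge-C\zeta(1+s)$ for all $s\ge0$ and all $l\le\infty$ for which $f_l$ exists.}

\smallskip\noindent\emph{Proof.}
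The endpoints of the patches of level $j$ cut $[0,1]$ into fewer than $2^{j+1}$ cells. Let $A$ be a union of cells on which $N_j\le M$. There are at most $2^{j+1}M$ pairs $(J,w)$ with $|w|=j$ and $J$ a cell in $A\cap I_w$. We apply Eq.~\eqref{eq:unif} to each interval $T_wJ$ and sum by Eq.~\eqref{eq:selfsim}. This gives
\begin{align}
\mu_l(A)&\le\mu_j(A)+4\delta M\qquad(l\ge j),\label{eq:cell1}\\
\int_AB_{j+p}&\le\delta m_p\Bigl(\int_AN_j+C\epsilon Mm_j\Bigr).\label{eq:cell2}
\end{align}

For integers $M\ge0$, put $u_M(n)=\int\min(N_n,M)$. We claim that, for $M\ge1$,
\begin{equation}
u_M(n+1)-u_M(n)\le\delta\int_{\{N_n<M\}}N_n+C\delta\zeta^2Mm_n .
\label{eq:step}
\end{equation}
If $n\ge p$, take $j=n-p$ and $A=\{N_j<M\}$, which contains $\{N_n<M\}$. The left-hand side is at most $\int_AB_n$. Also $|\{N_n\ne N_j\}|\le m_n-m_j\le C\zeta^2m_n$, so
\[
\int_AN_j\le\int_{\{N_n<M\}}N_n+C\zeta^2Mm_n .
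\]
The claim follows from Eq.~\eqref{eq:cell2} and $m_p=1+O(\zeta^2)$. If $n<p$ and $M\ge2$, the left-hand side of Eq.~\eqref{eq:step} is at most $\delta m_n$ and the integral is at least $2-m_n$, which again suffices. For $M=1$ the left-hand side vanishes.

The integral in Eq.~\eqref{eq:step} equals $Mu_{M-1}(n)-(M-1)u_M(n)$. For a geometric variable of mean $m$, the analog of $u_M$ is $v_M(m)=m(1-q^M)$, where $q=1-1/m$. Differentiation gives
\[
mv_M'=Mv_{M-1}-(M-1)v_M,\qquad m^2v_M''=-M(M-1)q^{M-2}(1-q)\ge-M .
\]
Put $e_M(n)=[u_M(n)-v_M(m_n)]/M$, so that $e_M(0)=e_1(n)=0$. For $M\ge2$, Taylor's formula and Eq.~\eqref{eq:step} yield
\[
e_M(n+1)\le[1-\delta(M-1)]\,e_M(n)+\delta(M-1)\,e_{M-1}(n)+C\delta\zeta^2m_n .
\]
When $M\le1/\delta$, the first two terms form a convex combination. Since $\delta\sum_{i<n}m_i\le m_n$, induction gives $e_M(n)\le C\zeta^2m_n$. When $M>1/\delta$, the same bound follows from $u_M(n)\le m_n$. Truncated means of integer variables are linear between integer values of $M$, so we may take $M=sm_n$:
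\begin{equation}
\int\min(f_n,s)\le\E\min(W_{\ln m_n},s)+C\zeta^2sm_n .
\label{eq:finite}
\end{equation}

Let $j$ be the first index with $m_j\ge1/\zeta$. For $l\le j$, Eq.~\eqref{eq:finite} proves the lemma. For $l>j$, we apply Eq.~\eqref{eq:cell1} to $A=\{f_j\le s\}\subset[0,1]$:
\[
\int\min(f_l,s)\le\mu_l(A)+s(1-|A|)\le\int\min(f_j,s)+4\delta sm_j .
\]
We then use Eq.~\eqref{eq:finite} with $n=j$. By Eq.~\eqref{eq:Wfacts}, replacing $W_{\ln m_j}$ by $W_\tau$ costs at most $4/m_j\le4\zeta$. \hfill$\square$

\medskip
For $z\ge0$ we have $z\ln z=z+\int_0^\infty[(z-s)_+-z\one_{s<1}]\,ds/s$ and $z^2=2\int_0^\infty(z-s)_+\,ds$. Consequently,
\begin{equation}
D_l-\Phi(\tau)=\int_0^\infty\frac{H(s)}s\,ds,\qquad
\int f_l^2-(2-e^{-\tau})=2\int_0^\infty H(s)\,ds,
\label{eq:Hident}
\end{equation}
where the value $+\infty$ is allowed. Clearly $|H(s)|\le s$. By Lemma 3 and Eq.~\eqref{eq:Wfacts}, the negative part of $H$ obeys $H_-(s)\le\min\{s,\,C\zeta(1+s),\,e^{1-s}\}$. Splitting the range at $s=\zeta$ and $s=1+\ln(1/\zeta)$, we obtain
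\begin{equation}
\int_0^\infty H_-(s)\left(1+\frac1s\right)ds\le C\zeta\bigl[1+\ln^2(1/\zeta)\bigr]\le C\epsilon^{1/3}.
\label{eq:Hminus}
\end{equation}

\subsection{Second moment at typical contraction ratios}

Equations~\eqref{eq:Hident} and \eqref{eq:Hminus} show that $H$ is small as soon as $\int f_l^2$ does not much exceed its Yule value. The following lemma, proved in Appendix~\ref{app:moment}, supplies this bound.

\medskip\noindent\textbf{Lemma 4 (second moment).}
\emph{There is a set $\mathcal E\subset(0,\frac1{40}]$ such that}
\begin{equation}
|\mathcal E\cap(0,\eta)|\le2^{-\eta^{-1/6}}\qquad\text{for all sufficiently small }\eta,
\label{eq:E}
\end{equation}
\emph{and such that, for $\epsilon\notin\mathcal E$ and every $l\le\infty$, the density $f_l$ exists and $\int f_l^2\le2-e^{-\tau}+C\epsilon^{1/3}$.}

\section{Results}

Our first result replaces the local maximum of Ref.~\cite{FM} by a maximum on a fixed window. Define
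\begin{equation}
G(\lambda)=2\bigl[1-(\lambda/2)^6\bigr]\ln2+6\ln(\lambda/2)+\ln(\lambda-1).
\end{equation}
This function is strictly concave, with $G(2)=0$ and $G'(2)=4-6\ln2<0$. Since $G(1.975)\approx-1.4\times10^{-5}$, it has a unique zero $\lambda_*$ in $(1,2)$, and $\lambda_*>1.975$. Numerically, $\lambda_*\approx1.97509$.

\medskip\noindent\textbf{Theorem 1 (uniform maximum).}
\emph{For every $6\le l\le\infty$ and every $\lambda>\lambda_*$ with $\lambda\ne2$,}
\[
S(\lambda,l)<S(2,l)=\ln2 .
\]
\emph{The common window cannot be enlarged, since $S(\lambda_*,6)=\ln2$.}

\smallskip\noindent\emph{Proof.}
For $\lambda>2$ and finite $l$, use Eq.~\eqref{eq:FM}. For $\lambda>2$ and $l=\infty$, the support has measure zero, so $S=-\infty$.

Let $\lambda_*<\lambda<2$. By Eq.~\eqref{eq:SD}, we must show that $D_l$ exceeds $-\ln(1-\epsilon)$, which is less than $0.026$. For $\tau\ge\frac12$, this is Eq.~\eqref{eq:pinsker}. For $\tau<\frac12$, Eq.~\eqref{eq:g} and the concavity of $g$ give $D_l\ge\min\{g(\ln m_6),g(\frac12)\}$. Here $g(\frac12)>0.045$, and $g(\ln m_6)+\ln(1-\epsilon)=G(\lambda)>0$.

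Finally, Eq.~\eqref{eq:g} is an equality for $l=6\le p$. Hence $S(\lambda_*,6)=\ln2-G(\lambda_*)=\ln2$. \hfill$\square$

\medskip
The condition $l\ge6$ is also necessary, because the derivative in Eq.~\eqref{eq:FM} is negative for $l\le5$. Our central result gives the shape and height of the maximum.

\medskip\noindent\textbf{Theorem 2 (scaling law and jump).}
\emph{Let $0<\epsilon=2-\lambda\le\frac1{40}$, $1\le l\le\infty$, and $\tau=l\ln(2/\lambda)$. Then}
\begin{equation}
S(\lambda,l)\le\ln2-\Phi(\tau)+C\epsilon^{1/3}.
\label{eq:upper}
\end{equation}
\emph{If $\epsilon$ lies outside the set $\mathcal E$ of Lemma 4, which does not depend on $l$, then}
\begin{align}
\bigl|S(\lambda,l)-\ln2+\Phi(\tau)\bigr|&\le C\epsilon^{1/6},\label{eq:typical}\\
\sup_{s\ge0}\Bigl|\,|\{f_l>s\}|-\PP(W_\tau>s)\Bigr|&\le C\epsilon^{1/12}.\label{eq:law}
\end{align}
\emph{In particular, $|\{f_\infty>s\}|\to e^{-s}$ as $\epsilon\to0$ outside $\mathcal E$, and}
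\begin{equation}
\limsup_{\lambda\to2^-}S(\lambda,\infty)
=\lim_{\epsilon\to0,\ \epsilon\notin\mathcal E}S(2-\epsilon,\infty)
=\ln2-1+\gamma\approx0.2704 .
\label{eq:jump}
\end{equation}

\noindent\emph{Proof.}
If there is no density, Eq.~\eqref{eq:upper} is trivial. Otherwise it follows from Eqs.~\eqref{eq:SD}, \eqref{eq:Hident}, and \eqref{eq:Hminus}.

Let $\epsilon\notin\mathcal E$ and put $h=\epsilon^{1/12}$. Lemma 4 and Eqs.~\eqref{eq:Hident} and \eqref{eq:Hminus} give $\int|H|\le Ch^4$. We use $|H(s)|\le s$ for $s\le h^2$, and $1/s\le h^{-2}$ for larger $s$. This gives $\int|H(s)|\,ds/s\le Ch^2$, which proves Eq.~\eqref{eq:typical}. Taking $l=\infty$ in Eqs.~\eqref{eq:upper} and \eqref{eq:typical} gives Eq.~\eqref{eq:jump}.

Since $H$ is $1$-Lipschitz, we also have $\sup|H|\le Ch^2$. Its right derivative is $H'(s)=\PP(W_\tau>s)-|\{f_l>s\}|$ for $s\ge0$, and $H=0$ for $s\le0$. If $m_l\le1/h$, then $H$ is linear on consecutive intervals of length $1/m_l\ge h$, so $|H'|\le Ch$. If $m_l>1/h$, then $\PP(s<W_\tau\le s+h)\le h+1/m_l\le2h$. Hence $H'(s')\ge H'(s)-2h$ whenever $s\le s'\le s+h$. Averaging over $[s,s+h]$ and over $[s-h,s]$ gives $|H'(s)|\le2h+2\sup|H|/h\le Ch$. This proves Eq.~\eqref{eq:law}. \hfill$\square$

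\medskip
We can now decide whether the entropy curves collapse in the variable $t=(2-\lambda)l$. For $t>0$, put
\begin{equation}
\sigma_+(t)=\ln2-\Phi(t/2),\qquad \sigma_-(t)=\ln2-\left(\ln2-\tfrac12\right)t .
\end{equation}
The line $\sigma_-$ is the limiting tangent found in Ref.~\cite{FM}. The bound on $\Phi'$ shows that $\sigma_-<\sigma_+$. For example, $\sigma_-(1)=0.5$ and $\sigma_+(1)\approx0.537$.

\medskip\noindent\textbf{Theorem 3 (limits of the scaled entropy).}
\emph{For every $t>0$, all limit points of $S(2-t/l,l)$ as $l\to\infty$ lie in $[\sigma_-(t),\sigma_+(t)]$. For Lebesgue almost every $t>0$, the sequence converges to $\sigma_+(t)$. For a dense $G_\delta$ set of $t>0$, every point of $[\sigma_-(t),\sigma_+(t)]$ is a limit point.}

\smallskip\noindent\emph{Proof.}
Here $\tau\to t/2$, so the first statement follows from Eqs.~\eqref{eq:SD}, \eqref{eq:linear}, and \eqref{eq:upper}.

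For fixed $T$, the set $\{t<T:t/l\in\mathcal E\}$ has measure $l\,|\mathcal E\cap(0,T/l)|$. This is summable in $l$ by Eq.~\eqref{eq:E}. The Borel--Cantelli lemma and Eq.~\eqref{eq:typical} give the second statement.

For rational $\alpha\in[0,1]$ and an integer $i\ge1$, let $U_{\alpha,i}$ be the set of $t>0$ such that
\[
|S(2-t/l,l)-\alpha\sigma_-(t)-(1-\alpha)\sigma_+(t)|<1/i\qquad\text{for some }l>\max(i,t).
\]
This set is open, because $S(\lambda,l)$ is continuous in $\lambda$ for finite $l$. To see that it is dense, fix $t_0>0$ and put $l_k=\lfloor t_0/\epsilon_k\rfloor$. For large $k$, Eq.~\eqref{eq:E} provides $\epsilon_k'\notin\mathcal E$ with $|\epsilon_k'-\epsilon_k|\le\epsilon_k^2$. By Eqs.~\eqref{eq:multinacci} and \eqref{eq:typical}, as $\epsilon$ moves from $\epsilon_k$ to $\epsilon_k'$, the entropy $S(2-\epsilon,l_k)$ passes continuously from $\sigma_-(t_0)+o(1)$ to $\sigma_+(t_0)+o(1)$. Throughout this interval, $l_k\epsilon=t_0+o(1)$. Hence $U_{\alpha,i}$ is dense. By Baire's theorem, $\bigcap_{\alpha,i}U_{\alpha,i}$ is the required set. \hfill$\square$

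\medskip
Although the maximum dominates a fixed window, the ascent toward it is interrupted by the multinacci numbers. Let $\Delta_l$ be the supremum of all $\eta$ such that $S(\lambda,l)$ is nondecreasing in $\lambda$ on $[2-\eta,2]$. We prove the following in Appendix~\ref{app:basin}.

\medskip\noindent\textbf{Theorem 4 (interval of monotonic ascent).}
\emph{With $K=(2\ln2-1)/\ln(1024/729)\approx1.137$,}
\begin{equation}
\bigl(K-o(1)\bigr)\,l\,2^{-l}\le\Delta_l\le\bigl(2K+o(1)\bigr)\,l\,2^{-l}\qquad(l\to\infty).
\end{equation}

\medskip
These results apply to the binary-adder model of cell division introduced in Ref.~\cite{FM}. There, a cell gains a volume $\Delta v$ or $2\Delta v$ with equal probability, and retains a fraction $1/\lambda$ of its volume at division. The stationary volume is an affine function of the infinite walk with slope $\Delta v/2$. Its differential entropy is therefore $S(\lambda,\infty)+\ln(\Delta v/2)$. By Theorem 1, at fixed $\Delta v$, symmetric division uniquely maximizes this entropy among all retained fractions below $1/\lambda_*\approx0.5063$. By Theorem 2, the entropy lost at a retained fraction slightly above $1/2$ is at least $1-\gamma-o(1)$, where $1-\gamma\approx0.423$.

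\section{Discussion and Conclusion}

We have shown that the dyadic entropy maximum persists at infinite resolution, where no tail kernel is involved. The cusp seen at finite $l$ develops into a jump. For $\lambda$ slightly below $2$, the distribution is nearly uniform on macroscopic intervals. However, overlaps accumulate over about $1/(2-\lambda)$ steps. For typical $\lambda$, they produce density fluctuations of order one with approximately exponential statistics. The entropy cost of these fluctuations tends to $1-\gamma$.

The two envelopes in Theorem 3 correspond to two extremes of branching. When patches split essentially independently, the entropy follows $\sigma_+$ and saturates. At multinacci numbers, sibling patches have descendants that coincide exactly and split together, and the entropy keeps falling along $\sigma_-$. The curve $\sigma_+$ confirms the scale $1/l$ observed in Ref.~\cite{FM} for the overall width of the peak. The exact coincidences create local dips at the much smaller distance $l\,2^{-l}$.

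Several questions remain open. We have not optimized the exponents in Theorem 2, and the two constants in Theorem 4 differ by a factor of two. Our argument bounds the measure of $\mathcal E$, but does not decide whether a given sequence, such as $\lambda=2-1/l$, follows $\sigma_+$. We have also treated only unbiased binary steps.

\appendix

\section{Pair-correlation estimate of the second moment}
\label{app:moment}

Here we prove Lemma 4. We may assume that $\epsilon$ is below a small absolute constant, and include all larger values in $\mathcal E$. The operator $\mathcal L$ below is a form of the symmetric diffusion operator of Ref.~\cite{KPV}. The use of simple zeros in the parameter comes from the transversality method~\cite{Solomyak,PS}, and the final stopping argument follows John and Nirenberg~\cite{JN}.

\subsection{Estimates at a fixed contraction ratio}

Let $\nu_n$ be the law of the difference of two independent samples from $\mu_n$. For finite $n$, its density is $\rho_n(d)=\int f_n(y)f_n(y+d)\,dy$. Put $b=\lambda-1$ and $\Lambda(d)=(1-|d|)_+$. Self-similarity gives $\rho_n=\mathcal L^n\Lambda$, where $\mathcal L$ is the positive operator
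\[
\mathcal L\varphi(d)=\frac\lambda4\bigl[\varphi(\lambda d-b)+2\varphi(\lambda d)+\varphi(\lambda d+b)\bigr].
\]
Write $R_n=\rho_n(b)$. Iterating $\rho_{n+1}(0)=[\rho_n(0)+R_n]/(1+\delta)$, we obtain
\begin{equation}
\int f_l^2=\rho_l(0)=\frac1{m_l}+\sum_{k=1}^l\frac{R_{l-k}}{m_k},
\qquad\text{where}\quad\sum_{k=1}^l\frac1{m_k}=\frac{1-1/m_l}{\delta}.
\label{eq:renewal}
\end{equation}
It suffices to prove that, outside a set obeying Eq.~\eqref{eq:E},
\begin{equation}
\sup_nR_n\le\epsilon\,(1+C\epsilon^{1/3}).
\label{eq:goal}
\end{equation}
Indeed, $\epsilon/\delta<2$, so Eq.~\eqref{eq:renewal} then gives Lemma 4 for finite $l$. Since $\mu_l\to\mu_\infty$ weakly, weak compactness in $L^2$ gives it for $l=\infty$.

\paragraph{Initial values.}
By symmetry, $m_n^2R_n=\int_0^\epsilon N_n(z)N_n(\epsilon-z)\,dz$. For $n\le4p$, Lemma 1 and Eq.~\eqref{eq:selfsim} give $1\le N_n\le16$ and $\int_0^\epsilon(N_n-1)\le\lambda^{1-p}(m_n-1)\le C\epsilon^2p$. Hence
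\begin{equation}
R_n=\epsilon\,[1+O(\epsilon p)]\qquad(n\le4p).
\label{eq:initial}
\end{equation}

\paragraph{Propagation of errors.}
Let $\chi$ be the indicator of $[-\frac54,\frac54]$. For $|d|\le\frac34$ we have $\mathcal L\chi(d)\le2\le8\Lambda(d)$. For $|d|>\frac34$ only one outer term can be nonzero, and $\mathcal L\chi(d)\le\chi(d)/2$. Thus $\mathcal L\chi\le8\Lambda+\chi/2$. Since $N_{n-k}\le N_n$, we also have $\rho_{n-k}\le m_k^2\rho_n$. Iteration gives
\[
\mathcal L^n\chi\le8\sum_{k=1}^n2^{1-k}\rho_{n-k}+2^{-n}\le C\rho_n+2^{-n}.
\]
For $d\in\{0,b\}$ we have $\rho_n(d)\ge\epsilon/m_n^2$. For $n\ge p$ we have $2^{-n}m_n^2\le2^{-p}m_p^2\le C\epsilon$. Therefore
\begin{equation}
\mathcal L^n\chi(d)\le C\rho_n(d)\qquad(n\ge p,\ d\in\{0,b\}).
\label{eq:dom}
\end{equation}

\paragraph{Local averages.}
Let $J$ be an interval whose closure contains $0$, with $\sqrt\epsilon/4\le|J|\le4\sqrt\epsilon$. By the coupling of Lemma 2, $\nu_k(d+J)$ differs from $\int_{d+J}\Lambda$ by at most $4\delta$, for every $k\le\infty$ and every real $d$. Both quantities vanish for $|d|>\frac54$, and $\Lambda$ is $1$-Lipschitz. Hence
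\[
\left|\frac{\nu_k(d+J)}{|J|}-\Lambda(d)\right|\le C\sqrt\epsilon\,\chi(d).
\]
By self-similarity, $\mathcal L^n$ maps the function $\nu_k(d+J)/|J|$ to $\nu_{k+n}(d+\lambda^{-n}J)/(\lambda^{-n}|J|)$. Equation~\eqref{eq:dom} now gives
\begin{equation}
\frac{\nu_l(d+\lambda^{-n}J)}{\lambda^{-n}|J|}=[1+O(\sqrt\epsilon)]\,\rho_n(d)
\qquad(p\le n\le l\le\infty,\ n<\infty,\ d\in\{0,b\}).
\label{eq:local}
\end{equation}
For finite $l$, the function $\rho_l$ is maximal at $0$ by the Cauchy--Schwarz inequality. Taking $d=0$, we deduce that
\begin{equation}
\rho_l(0)\ge(1-C\sqrt\epsilon)\,\rho_n(0)\qquad(p\le n\le l<\infty).
\label{eq:mono}
\end{equation}

\paragraph{Approximate monotonicity of $R_n$.}
Put $\tilde\rho_n(d)=m_n^2\rho_n(d)=\int N_n(y)N_n(y+d)\,dy$. Equations~\eqref{eq:branch} and \eqref{eq:unif}, together with $1\le N_p\le2$ on $[0,1]$, give
\[
\tilde\rho_{p+1}-\tilde\rho_p\ge2\delta m_p(\Lambda-C\epsilon),\qquad
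\tilde\rho_p\le\Lambda+3(m_p-1).
\]
The terms of order $\delta$ cancel in $m_{p+1}^2(\rho_{p+1}-\rho_p)=\tilde\rho_{p+1}-\tilde\rho_p-(2\delta+\delta^2)\tilde\rho_p$. This expression vanishes outside $[-1,1]$, so $\rho_{p+1}\ge\rho_p-C\epsilon^2p\,\chi$. We apply $\mathcal L^{n-p}$, evaluate at $b$, and use Eq.~\eqref{eq:dom} and $R_{n-p}\le m_p^2R_n$. The result is
\[
R_{n+1}\ge(1-C\epsilon^2p)\,R_n\qquad(n\ge2p).
\]

Take $L=\lceil p/\delta\rceil$, so that $1/m_L\le2^{-p}\le2\epsilon$. For $n\ge2p$, Eq.~\eqref{eq:renewal} gives $\delta\rho_{n+L}(0)\ge(1-C\epsilon p^2)R_n$. By Eq.~\eqref{eq:mono}, it follows that $\delta\rho_l(0)\ge(1-C\sqrt\epsilon)R_n$ for all $l\ge n+L$. On the other hand, Eq.~\eqref{eq:renewal} shows that $\limsup_l\delta\rho_l(0)\le\limsup_nR_n$. We conclude that
\begin{equation}
\sup_{n\ge2p}R_n\le(1+C\sqrt\epsilon)\limsup_{n\to\infty}R_n .
\label{eq:suplimsup}
\end{equation}

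\subsection{A martingale in the contraction ratio}

Fix a small $\eta$ and let $\epsilon$ vary in $[\eta,2\eta]$. Take two independent infinite sequences of fair digits $w,w'$, and define
\[
F(\epsilon)=\epsilon-(\lambda-1)\sum_{k\ge1}(1-w_k+w_k')\lambda^{-k}.
\]
For each $\epsilon$, the variable $b+F(\epsilon)$ has law $\nu_\infty$ at that parameter. The coefficients $1-w_k+w_k'$ lie in $\{0,1,2\}$. If one of them is nonzero at an index with $2^{-k}>6\eta$, then $F<-\eta$ on all of $[\eta,2\eta]$. Otherwise, on all of $[\eta,2\eta]$,
\[
|F'-1|\le\sum_{k:\,2^{-k}\le6\eta}2k\lambda^{-k}\le C\eta\ln(1/\eta)\le\sqrt\eta .
\]
In either case $F$ has at most one zero there. Hence $\pi(Q)=\PP(F\text{ has a zero in }Q)$ is a finite measure on $[\eta,2\eta)$.

Let $Q\subset[\eta,2\eta)$ be an interval with interior $Q^\circ$, and let $\epsilon\in Q$. Then
\begin{equation}
\nu_\infty\bigl(b+(1-\sqrt\eta)(\epsilon-Q^\circ)\bigr)\le\pi(Q)\le
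\nu_\infty\bigl(b+(1+\sqrt\eta)(\epsilon-Q)\bigr).
\label{eq:sandwich}
\end{equation}
The upper bound follows from the mean value theorem. For the lower bound, suppose that $F(\epsilon)\in(1-\sqrt\eta)(\epsilon-Q^\circ)$. Then $F(\epsilon)>-\eta$, so the derivative bound applies, and $F$ has opposite signs at the two ends of $Q$.

Divide $[\eta,2\eta)$ into $2^k$ equal half-open intervals $Q$, and set $\xi_k=\pi(Q)/|Q|$ on each of them. Under normalized Lebesgue measure, $\xi_k$ is a nonnegative martingale. We call $n$ and $k$ matched at $\epsilon$ if $\sqrt\epsilon/2\le\lambda^n2^{-k}\eta\le2\sqrt\epsilon$. Equations~\eqref{eq:local} and \eqref{eq:sandwich} give
\begin{equation}
\xi_k(\epsilon)=[1+O(\sqrt\eta)]\,R_n\qquad\text{for matched $n,k$ with }n\ge p .
\label{eq:match}
\end{equation}

Let $k_0=\lceil3\log_2(1/\eta)\rceil$. It is matched with some $n=\frac72p+O(1)$. Every $k\ge k_0$ is matched with some $n\ge2p$, and every $n\ge4p$ is matched with some $k\ge k_0$, which tends to infinity with $n$. Put $\xi^*=\sup_{k\ge k_0}\xi_k$. By Eqs.~\eqref{eq:initial}, \eqref{eq:suplimsup}, and \eqref{eq:match}, there is $\kappa=C\sqrt\eta$ such that, for every $\epsilon\in[\eta,2\eta)$,
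\begin{equation}
\xi_{k_0}\le(1+\kappa)\epsilon,\qquad
\xi^*\le(1+\kappa)\limsup_k\xi_k,\qquad
\sup_nR_n\le(1+\kappa)\max(\epsilon,\xi^*).
\label{eq:three}
\end{equation}

\subsection{Size of the exceptional set}

The martingale converges almost everywhere. By Eq.~\eqref{eq:three}, its limit is at least $(1-\kappa)\xi_j$ for each $j\ge k_0$. The conditional form of Fatou's lemma therefore gives
\[
\xi_k\ge(1-\kappa)\xi_j\qquad(k\ge j\ge k_0).
\]
Each value of $\xi_k$ is the mean of two values of $\xi_{k+1}$, so also $\xi_{k+1}\le(1+\kappa)\xi_k$.

Condition on an interval of level $k_0$, and take $s\ge\xi_{k_0}$. At the first time that $\xi_k$ exceeds $s$, it is at most $(1+\kappa)s$. From that time on, $\xi_k-(1-\kappa)s$ is a nonnegative martingale with initial value at most $2\kappa s$. By the maximal inequality, it exceeds $4\kappa s$ with probability at most $1/2$. Thus, within this interval,
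\[
|\{\xi^*>(1+3\kappa)s\}|\le\tfrac12\,|\{\xi^*>s\}| .
\]
We iterate $i=\lfloor\eta^{-1/6}\rfloor$ times, starting from $s=\xi_{k_0}$. Outside a subset of $[\eta,2\eta)$ of measure at most $2^{-i}\eta$, we get
\[
\xi^*\le(1+3\kappa)^i\xi_{k_0}\le(1+C\eta^{1/3})\,\epsilon .
\]
By Eq.~\eqref{eq:three}, this proves Eq.~\eqref{eq:goal} there.

Finally, we add to $\mathcal E$ these exceptional subsets for all small $\eta$ of the form $2^{-j}$. Summing their measures gives $|\mathcal E\cap(0,\eta)|\le4\eta\,2^{-\eta^{-1/6}}$ for every small $\eta$. This implies Eq.~\eqref{eq:E} and completes the proof of Lemma 4. \hfill$\square$

\section{Width of the interval of monotonic ascent}
\label{app:basin}

Here we prove Theorem 4. We restrict attention to $0<\epsilon\le3Kl2^{-l}$, and all $o(\cdot)$ terms are uniform in this range as $l\to\infty$. We have $p\ge l-O(\ln l)$ and $m_n=1+o(1)$ for $n\le l$.

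By Lemma 1 and Eq.~\eqref{eq:selfsim}, $N_n\le2$ on $[0,\epsilon]$ for all $n<l$, once $l$ is large. Since $N_n=1+\sum_{|w|<n}\one_{O_w}$ on $[0,1]$, the closed intervals $O_w\cap[0,\epsilon]$ with $|w|<n$ are pairwise disjoint. Let $A_n$ be their union and $\ell_n$ the number of nonempty ones. Evaluating $\psi$ on $\{1,2\}^2$ in Eq.~\eqref{eq:Gamma}, we obtain
\begin{equation}
m_n\Gamma_n=\epsilon\ln2+|A_n|\ln\frac{27}{16}+\frac c2\,Z_n,\qquad
Z_n=|A_n\cap(\epsilon-A_n)|,\qquad c=\ln\frac{1024}{729}.
\label{eq:GammaZ}
\end{equation}
All these quantities are continuous and piecewise analytic in $\epsilon$. Primes denote derivatives in $\epsilon$, away from the finitely many break points.

\paragraph{Number and motion of the overlaps.}
If $O_w$ meets $[0,\epsilon]$, then $|w|\ge p-1$ and $y_w\le\epsilon$. Since $y_w\ge(1-\epsilon)\sum_kw_k2^{-k}$, there are at most $1+\epsilon2^j/(1-\epsilon)$ such words of length $j$. Only $O(\ln l)$ values of $j$ and $n$ contribute, so
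\begin{equation}
\sum_{n<l}\ell_n\le\epsilon2^l+o(l)=O(l).
\label{eq:count}
\end{equation}
The endpoints of such an $O_w$ are at most $2\epsilon$. They are sums of positive terms whose logarithmic derivatives are $O(l)$, so they move with velocity $O(\epsilon l)=o(1)$. At most one of these intervals is cut by the point $\epsilon$. Hence $\sum_{n<l}\bigl||A_n|'\bigr|=o(l)$.

Next, $Z_n=\sum_{w,w'}|O_w\cap(\epsilon-O_{w'})|$, with at most $2\ell_n$ nonzero terms. The reflected intervals move with velocity $1+o(1)$. For fixed $w'$, the right end of $\epsilon-O_{w'}$ adds length at this rate if it lies in $A_n$, and the left end removes length at this rate if it lies in $A_n$. So each $w'$ contributes at most $1$ to $|Z_n'|$, up to a total error $o(1)\ell_n$. Equations~\eqref{eq:SD}, \eqref{eq:Gamma}, \eqref{eq:GammaZ}, and \eqref{eq:count} now give
\begin{equation}
\frac{\partial S}{\partial\lambda}=\frac c2\Bigl(Kl+\sum_{n<l}Z_n'\Bigr)+o(l),
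\qquad \sum_{n<l}|Z_n'|\le\epsilon2^l+o(l),
\label{eq:slope}
\end{equation}
where we used $cK/2=\ln2-\frac12$.

\paragraph{Lower bound.}
Fix $0<\alpha<K/4$. For large $l$, Eq.~\eqref{eq:slope} shows that $\partial S/\partial\lambda>0$ whenever $\epsilon\le(K-\alpha)l2^{-l}$. Hence $\Delta_l\ge(K-\alpha)l2^{-l}$.

\paragraph{Upper bound.}
Choose $k$ with $(K+\alpha)l\le2^{l-k}<2(K+\alpha)l$. The multinacci value $\epsilon_k=2^{-k}[1+o(1)]$ lies in our range. At this parameter, the reflection $z\mapsto\epsilon-z$ of $I_{0^k}$ maps $O_{0^kv}$ exactly onto $O_{0^k\bar v}$, where $\bar v$ is the complementary word. The latter interval lies inside $(0,\epsilon)$, at positive distance from the other intervals of $A_n$.

When $\epsilon$ increases slightly, each such pair slides apart and contributes $-1+o(1)$ to $Z_n'$. The total number of these contributions is $\sum_{n=k}^{l-1}(2^{n-k}-1)=2^{l-k}-o(l)$. By Eq.~\eqref{eq:count}, all remaining words contribute $o(l)$. Therefore, immediately below $\lambda_k$,
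\[
\frac{\partial S}{\partial\lambda}=\frac c2\bigl(Kl-2^{l-k}\bigr)+o(l)<0 .
\]
It follows that $\Delta_l\le\epsilon_k\le[2(K+\alpha)+o(1)]\,l2^{-l}$. Letting $\alpha\to0$ in both bounds proves Theorem 4. \hfill$\square$

\end{document}
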